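# Combining Combined Forecasts When Neither the Network nor the Outcomes Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ experts reports the average of the original forecasts in his neighborhood of a fixed, connected, undirected network. Original errors are Gaussian, equally precise and equicorrelated, with known covariance, and are independent over time. A decision-maker has the reports from $T$ earlier periods. She observes no links and no outcomes, and the quantities being forecast are unrestricted. We study her minimax distortion, the worst-case mean squared error in excess of the common noise, measured in units of idiosyncratic variance.

There is a sharp threshold at $T=\frac14n^2\log n$. Below it, the distortion tends to $1/4$ and equal weights are asymptotically minimax among all rules. Above it, the distortion tends to zero. The best attainable order is $n^{-1/3}$: no history improves on it, and $T\ge n^7$ suffices. The exponent comes from an identification theorem for degrees and a matching pair of networks that generate identical disagreements. For comparison, when past outcomes are observed and the correlation is positive, the order is $n^{-1/2}+\min\{1,(\log n)/T\}$.

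*JEL Classification:* C44, C53, D83, D85.

*Keywords:* forecast combination, unobserved networks, identification, minimax risk, equal weights.

## 1. Introduction

Forecasters talk to each other before they report, and the institution that pools their reports rarely knows who talked to whom. Fernandes (2024) models this situation by letting each expert average the forecasts in his neighborhood, after which a decision-maker averages the reports. Equal weights are efficient on regular networks. On a star they leave an excess variance of about one quarter of an expert's idiosyncratic variance, however many experts are consulted. That paper leaves identification and robustness under an unobserved network as open questions.

We ask whether the loss is a defect of equal weighting or an unavoidable cost of not seeing the network. The decision-maker may use any rule and any record of past reports. In our main setting she never learns the true values. This is the position of a body that collects long-horizon projections, technology appraisals or quality ratings. She can still measure how much each pair of experts tends to disagree.

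Two examples show what such measurements can reveal. Give the original forecasts independent errors of unit variance. In a star, the mean squared difference between two reports is $1/2$ for two peripheral experts, and $1/2-1/n$ for the center and a peripheral expert. The center reports the efficient forecast, so the decision-maker would like to find him. With three experts she must tell $1/6$ from $1/2$. With a hundred she must tell $0.49$ from $0.50$.

In the second example there is no gap at all. Take twelve experts, link 1 with 2 and 3 with 4, and then link 1 and 2 to everyone. Table 1 gives the resulting disagreements. Experts 1 and 2 have seen twelve forecasts, while experts 3 and 4 have seen four. Yet the table is unchanged if the two pairs trade places.

| | Experts 1, 2 | Experts 3, 4 | Experts 5–12 |
|---|---|---|---|
| Experts 1, 2 | 0 | 1/6 | 1/4 |
| Experts 3, 4 | 1/6 | 0 | 1/4 |
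| Experts 5–12 | 1/4 | 1/4 | 2/9 |

*Table 1. Mean squared difference between the reports of two distinct experts.*

We determine how serious these two obstacles are in large panels. Throughout we keep the assumptions of Fernandes (2024): one round of averaging on a connected undirected network, and Gaussian, equally precise, equicorrelated errors with known covariance. The network is fixed over time, errors are independent over time, and the targets are unrestricted.

First, the star determines how much history is needed. With at most $(\frac14-\epsilon)n^2\log n$ past periods, no rule improves asymptotically on the worst case of equal weights. With at least $(\frac14+\epsilon)n^2\log n$ periods, a rule has vanishing distortion uniformly over all connected networks.

Second, exact disguises have a limit. An expert who has seen more than $n^{2/3}$ forecasts must have seen more than $n^{1/3}/30$ in every network that generates the same disagreements.

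Third, this limit is attained up to a constant. The minimax distortion with a long history is therefore of order $n^{-1/3}$. Observed outcomes would lower it to order $n^{-1/2}$, and so would one additional expert who is known to communicate with nobody.

## 2. Literature review and contribution

Optimal combination weights depend on the covariance of forecast errors (Bates and Granger, 1969; Winkler, 1981). The practical success of equal weights is commonly attributed to the cost of estimating that covariance (Smith and Wallis, 2009). Yang (2004) and Qian, Rolling, Cheng and Yang (2019) take a minimax view of this cost when outcomes are observed. The rate $(\log n)/T$ for matching the best of $n$ predictors is classical (Tsybakov, 2003).

Estimating precisions from disagreements goes back to Grubbs (1948), who assumed independent measurement errors. Dror, Nadler, Bilal and Kluger (2017) combine regressors without outcomes, assuming uncorrelated deviations and known moments of the response. Vogel and Ménard (2023) analyze the general problem, which is underdetermined without assumptions on error covariances. In our setting the decision-maker knows of no pair of experts with unrelated errors, and every pair may share a source.

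Robust aggregation evaluates a rule against the worst information structure (Arieli, Babichenko and Smorodinsky, 2018). Babichenko and Garber (2018) and Lin and Chen (2022) study learning an aggregator from past forecasts and outcomes. Guo, Li and Mu (2026) attain a robust benchmark for calibrated forecasts using forecast-only feedback. These papers do not use the restrictions that a communication network places on shared information.

The social learning literature identifies the networks on which averaging is consistent, in the long run (Golub and Jackson, 2010) or after finitely many rounds (Bullo, Fagnani and Franci, 2019). Stolarczyk, Bhardwaj, Bassler, Ma and Josić (2016) show that shared sources can destroy information even when a feedforward network is known. The closest work is Fernandes (2024), which supplies our model and computes the distortion of equal weights on given networks.

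Our contribution is to optimize over rules when the network is unknown. To our knowledge, Theorems 1–3 are new. Their statistical tools are standard, including the reduction to translation-equivariant rules (Girshick and Savage, 1951). The main work is combinatorial. Our construction uses experts who see exactly half of a neighborhood, a condition reminiscent of the switching method of Godsil and McKay (1982) for cospectral graphs. The results on observed outcomes use familiar model selection arguments and serve as a comparison.

## 3. Model

*Experts' forecasts.* The set of experts is $N=\{1,\dots,n\}$. Period $0$ is the current period, and $1,\dots,T$ label past periods. The targets $\theta_0,\dots,\theta_T$ are arbitrary unknown real numbers. Forecast errors are centered Gaussian and independent across periods, with known variance $\sigma^2$ and known common correlation $\rho\in[0,1)$. We choose units so that $\sigma^2(1-\rho)=1$ and put $\kappa=\rho/(1-\rho)$. The original forecasts are then
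$$x_{it}=\theta_t+Z_t+\xi_{it},$$
where $Z_t\sim\mathcal N(0,\kappa)$ and $\xi_{it}\sim\mathcal N(0,1)$ are all independent.

*Experts' network.* The network $G$ is undirected, connected and the same in every period. The neighborhood $N_i$ contains $i$, and the degree is $d_i=|N_i|$. Let $P_i\in\mathbb R^n$ be the uniform probability vector on $N_i$, and let $P_W=|W|^{-1}\sum_{i\in W}P_i$ for $W\subseteq N$. Expert $i$ reports his posterior mean under a diffuse prior,
$$y_{it}=\frac1{d_i}\sum_{j\in N_i}x_{jt}=\theta_t+Z_t+\langle P_i,\xi_t\rangle .$$
Experts with the same neighborhood are *twins*. Primes mark quantities belonging to a second network $G'$ on $N$. Logarithms are natural.

*The decision-maker's problem.* A rule $f$ is any measurable function of the reports from periods $0,\dots,T$. Its *distortion* is $\mathbb E(f-\theta_0)^2-\kappa$. The minimax distortion is
$$R(n,T)=\inf_f\ \sup_{G,\ \theta_0,\dots,\theta_T}\left[\mathbb E(f-\theta_0)^2-\kappa\right].$$
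We write $R^{\rm out}(n,T)$ when the rule may also use $\theta_1,\dots,\theta_T$.

Following expert $i$, that is, adopting his report, has distortion $\|P_i\|^2=1/d_i$. Equal weights have distortion $Q(G)=\|P_N\|^2$, the statistic of Fernandes (2024). Both are at most one. A rule that chooses among these options using past data incurs the expected distortion of the option chosen.

## 4. Main Results

The results are proved in Appendix A. The lemmas they use are stated and proved in Appendix B.

### 4.1. Equal Weights and the Disagreement Matrix

We begin with two elementary guarantees. Fernandes (2024) proves a bound of the first kind for trees.

**Proposition 1.** *Every network satisfies $Q(G)\le\frac14+\frac1n$ and $Q(G)\le\frac1n\max_i d_i$.*

Because the targets are unrestricted, only differences between reports help to learn the network in the worst case (Lemma 3). Their joint law is determined by the following matrix.

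**Definition 1.** The *disagreement* between $i$ and $j$ is $\delta_{ij}=\mathbb E(y_{it}-y_{jt})^2$. Two networks are *equivalent* if they have the same disagreement matrix.

Write $c_{ij}=|N_i\cap N_j|$ and $H_{ij}=|N_i\triangle N_j|$. Since $\langle P_i,P_j\rangle=c_{ij}/(d_id_j)$,
$$\delta_{ij}=\|P_i-P_j\|^2=\frac{H_{ij}}{d_id_j}=\frac1{d_j}+\frac1{d_i}\left(1-\frac{2c_{ij}}{d_j}\right).\tag{1}$$
We say that $i$ *bisects* $j$ if $c_{ij}=d_j/2$. In that case $\delta_{ij}=1/d_j$, whatever the degree of $i$.

### 4.2. A Sharp Threshold for Improving on Equal Weights

**Theorem 1.** *Fix $\epsilon\in(0,\frac14)$ and let $n\to\infty$.*

1. *If $T\le(\frac14-\epsilon)n^2\log n$, then $R(n,T)\to\frac14$, and equal weights are asymptotically minimax among all rules.*
2. *If $T\ge(\frac14+\epsilon)n^2\log n$, then $R(n,T)\to0$.*

On a star, each period supplies about $4/n^2$ units of Kullback–Leibler information about the center, and singling out one expert requires $\log n$ units. This locates the threshold.

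The second part requires showing that no network is harder. We prove that a hub with a positive fraction of all experts as neighbors can pass for a poorly informed expert only in a restricted class of networks. These have a few twin hubs, and almost every other expert puts weight exactly one half on them. One test then finds the hubs throughout this class.

### 4.3. What Disagreement Identifies

Table 1 shows that degrees are not identified. The next result bounds the ambiguity.

**Theorem 2.** *Let $G$ and $G'$ be equivalent networks on $n$ experts. If $d'_h\le n^{1/3}/30$, then*
$$d_h\le100\,(d'_h)^2.$$
*In particular, $d_h>n^{2/3}$ implies $d'_h>n^{1/3}/30$.*

Two observations drive the proof. Experts who nearly agree, but do not agree exactly, must both be well informed, because the numerator $H_{ij}$ in (1) is an integer. Also, the ratio $\delta_{hj}\delta_{hk}/\delta_{jk}=H_{hj}H_{hk}/(d_h^2H_{jk})$ cancels the factors $d_j$ and $d_k$, which yields a divisibility constraint on $d_h$.

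The last assertion of Theorem 2 is sharp up to its constant.

**Proposition 2.** *For every sufficiently large $n$ there are equivalent connected networks $G,G'$ and experts $g,g^*$ with*
$$d_g=d'_{g^*}\sim(12n)^{2/3},\qquad d_{g^*}=d'_g\sim(96n)^{1/3}.$$

The construction has a dense core, divided equally into hubs and decoys. Almost every other expert is attached to four hubs and is bisected by every member of the core. The attachments scale the numerator and denominator of (1) by the same factor, so hubs disagree among themselves exactly as decoys do.

### 4.4. The Cube-Root Rate

**Theorem 3.** *For every sufficiently large $n$,*
$$R(n,T)\ge\tfrac1{19}\,n^{-1/3}\quad\text{for all }T,\qquad R(n,T)\le31\,n^{-1/3}\quad\text{for all }T\ge n^7.$$

The rule behind the upper bound first recovers the disagreement matrix. If some expert has degree above $n^{2/3}$ in some network with that matrix, the rule follows him. Otherwise it uses equal weights. Up to a constant, no more elaborate combination has a better guarantee.

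The lower bound is a cost of non-identification. A decision-maker who knew which network of Proposition 2 she faced could follow a hub and incur distortion $O(n^{-2/3})$.

## 5. Observed Outcomes and Isolated Experts

We now measure the value of seeing past outcomes.

**Proposition 3.** *Let $\rho\in(0,1)$. For all sufficiently large $n$ and all $T\ge1$, with constants depending only on $\rho$,*
$$R^{\rm out}(n,T)=\Theta\!\left(n^{-1/2}+\min\Big\{1,\frac{\log n}{T}\Big\}\right).$$
*The lower bound of order $n^{-1/2}$ holds even if the decision-maker is told the network.*

Outcomes thus change both the history required and the accuracy eventually reached.

| Past data | Worst-case distortion vanishes | Order with unlimited history |
|---|---|---|
| Reports only | above the threshold $\frac14n^2\log n$ | $n^{-1/3}$ |
| Reports and outcomes, $\rho>0$ | if and only if $T/\log n\to\infty$ | $n^{-1/2}$ |

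*Table 2. The value of observing outcomes.*

A decision-maker who cannot observe outcomes can obtain the same guarantee, up to a constant, by design.

**Corollary 1.** *Let $\rho\in[0,1)$. Add one expert with the same error structure who is known to communicate with nobody. For $T\ge1$, a rule using reports alone then has distortion at most $2n^{-1/2}+96(1+\log n)/T$ on every network of the other $n$ experts.*

The isolated expert is the least informed member of the panel, and the rule puts no weight on his current report. His past reports serve only to rank the others.

## 6. Conclusion

When neither links nor outcomes are observed, the worst-case loss of equal weighting is unavoidable until the record reaches about $\frac14n^2\log n$ periods. Longer records remove it asymptotically, but the remaining distortion cannot fall below order $n^{-1/3}$. Within the model, this gives a minimax justification for equal weights and a reason to keep one expert out of the discussion.

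The upper bounds in Theorems 1 and 3 use exact reports and known, equal precisions, and their rules search over networks. We claim neither computational efficiency nor robustness to misspecification. We also do not determine the shortest history that attains the rate $n^{-1/3}$, and we have not optimized the bound $n^7$.

## Appendix A. Proofs of main results

### Proof of Proposition 1

We have $Q(G)=n^{-2}\sum_{i,j}c_{ij}/(d_id_j)$. If $j\notin N_i$ and $d=\min\{d_i,d_j\}$, the summand is at most $(d-1)/d^2\le1/4$. For fixed $i$, each of the $d_i$ summands with $j\in N_i$ is at most $1/d_i$. This proves the first bound. The second follows from $\|P_N\|^2\le\max_kP_N(k)$ and Lemma 1(d). ∎

### Proof of Theorem 1

**Part 1.** Proposition 1 gives the upper bound. For the lower bound, apply Lemma 4 with $K=1$. The network is a star with random center $S$, and $m=n-1$, $\tau=4/n$.

Let $\mathcal X$ consist of $T$ copies of the auxiliary vector $w$ defined before that lemma, independent given $S$. Then $\pi_S=\ell_S/\sum_h\ell_h$, where $\ell_h=\prod_{t=1}^T\lambda(w_t^h)$.

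Each $\log\lambda(w^S_t)$ is distributed as $-\frac12\log(1-\tau)-\frac\tau2\chi_1^2$. Hence $\log\ell_S$ has mean
$$T\big(\tau^2/4+O(\tau^3)\big)\le(1-4\epsilon+o(1))\log n$$
and variance $T\tau^2/2=O(\log n)$. By Chebyshev's inequality, $\ell_S\le n^{1-2\epsilon}$ with probability tending to one.

The function $m^{-1}\sum_h\ell_h$ is the density of $\mathcal X$ relative to $\mathbb P_0^{\otimes T}$. It is therefore at most $n^{-\epsilon}$ with probability at most $n^{-\epsilon}$. Thus $\mathbb E\pi_S\to0$, and Lemma 4 gives $R(n,T)\ge\frac14-o(1)$.

**Part 2.** Fix an integer $K$. It suffices to construct a rule with worst-case distortion at most $1/K+o(1)$. All estimates below are uniform in the true network $G^*$. Where the rule is otherwise undefined, it uses equal weights.

*Step 1: screening.* Take $\eta$ and $\Phi$ from Lemma 6 with parameter $3K$. Let $\hat\delta_{ij}$ be the average of $(y_{it}-y_{jt})^2$ over periods $1,\dots,n$. Let $\mathcal C$ consist of the networks whose disagreement matrix has the same zeros as $\hat\delta$ and is within $\eta/2$ of it entrywise. By Lemma 2, $G^*\in\mathcal C$ with probability $1-o(1)$. Condition on screening data for which this holds.

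If no network in $\mathcal C$ has a degree of at least $n/K$, use equal weights. Otherwise fix $G\in\mathcal C$ and $h$ with $d_h\ge n/K$. If $h$ has degree above $K$ in every member of $\mathcal C$, follow $h$. In both cases the distortion is at most $1/K$.

In the remaining case $d'_h\le K$ for some $G'\in\mathcal C$. By Lemma 6, $G'$ has an expert $h'$ of degree $n-O(1)$. Lemma 1(a) gives $\delta'_{hh'}\ge1/K-o(1)$, so $\delta^*_{hh'}\ge2/(3K)$. Hence one of $h,h'$ has degree at most $3K$ in $G^*$. Applying Lemma 6 to $(G,G^*)$ or $(G',G^*)$ shows that $G^*$ is a $3K$-near-star. From here on, unstarred notation refers to $G^*$. Let $C$ be its hub class and $a=|C|$.

*Step 2: candidates.* Round each $\hat\delta_{jl}$ to the nearest point $\tilde\delta_{jl}$ of $\Phi$. Then $\tilde\delta_{jl}=\delta_{jl}$ unless exactly one of $j,l$ is in $C$. For $j\in C$ and $l\notin C$, we have $\tilde\delta_{jl}=1/d_l$, which is within $2/n$ of $\delta_{jl}$.

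Two experts of degree $2a$ whose neighborhoods meet exactly in $C$ have disagreement $1/(2a)$. This covers all but $O(n)$ pairs, so the most frequent entry of $\tilde\delta$ reveals $a$.

Put $m=\lfloor\sqrt n\rfloor$. Call $i$ a *candidate* if there is a set $W_i$ of $m$ other experts such that $\tilde\delta=1/(2a)$ on all distinct pairs in $W_i\cup\{i\}$. Fix one such set for each candidate. Degrees outside $C$ are bounded, so a greedy choice shows that every member of $C$ is a candidate.

Let $v_i=\|P_i-P_{W_i}\|^2$ and $v_0=(1+1/m)/(4a)$. If $i\notin C$, then $W_i$ contains at most one member of $C$, and Lemma 1(d) gives $|v_i-v_0|\le4/(mn)$. If $i\in C$, then $W_i\cap C=\emptyset$. All but $O(1)$ members $j$ of $W_i$ then have $N_j\subseteq N_i$, and hence $\delta_{ij}=1/(2a)-1/d_i$. Consequently
$$\frac{v_i}{v_0}=1+o(1/n)\quad(i\notin C),\qquad \frac{v_i}{v_0}=1-\frac{4a+o(1)}n\quad(i\in C).$$

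*Step 3: selection.* There remain $T'=T-n\ge(\frac14+\frac\epsilon2)n^2\log n$ unused past periods. Over these periods, let $\hat v_i$ be the mean squared difference between the report of $i$ and the average report of $W_i$. It is distributed as $v_i\chi^2_{T'}/T'$. Follow the candidate with the smallest $\hat v_i$.

Choose $\alpha\in(0,4)$ with $(\frac14+\frac\epsilon2)\alpha^2/4>1$. By Lemma 2, each candidate outside $C$ satisfies
$$\Pr\big(\hat v_i\le v_0(1-\alpha/n)\big)\le\exp\!\left(-\frac{T'(\alpha-o(1))^2}{4n^2}\right)=o(1/n).$$
For $i\in C$, the ratio $\hat v_i/v_i$ has standard deviation $o(1/n)$, so $\hat v_i<v_0(1-\alpha/n)$ with probability $1-o(1)$. The selected expert therefore belongs to $C$ with probability $1-o(1)$, and the distortion is $o(1)$. ∎

### Proof of Theorem 2

Put $s=d'_h$, $D=d_h$ and $B=100s^2$, so that $n\ge27000s^3$. Suppose that $D>B$. Lemma 5 applies. We use its classes $C,C'$, their sizes $a,a'$, and its ordinary experts.

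**Step 1: if $D\ge n/3$, then $h$ bisects all but at most $18s^2$ of the ordinary experts with $d_j\le3s$.**

Write $H_{hj}=D+e_j$, where $e_j=d_j-2c_{hj}$. For an exception, $0<|e_j|\le3s$, and the twin class of $j$ has at most $3s$ members. More than $18s^2$ exceptions would therefore include two non-twins $j,k$ with $e_j=e_k=e\ne0$. Computing $\delta_{hj}\delta_{hk}/\delta_{jk}$ in both networks gives
$$(D+e)^2\,s^2H'_{jk}=D^2\,H_{jk}H'_{hj}H'_{hk}.$$
Let $g=\gcd(D,e)\le3s$. The integers $D/g$ and $(D+e)/g$ are coprime. Hence $(D/g)^2$ divides the positive integer $s^2H'_{jk}\le200s^4$. This gives $D\le45s^3<n/3$, a contradiction.

**Step 2: $C'$ is empty.**

Suppose it is not. By Lemma 5(iv), every ordinary expert belongs to $N_h$ and to $N'_{h'}$, so both $D$ and $d'_{h'}$ exceed $n/3$. By the symmetry in Lemma 5(ii), we may assume that $a/d_j\ge a'/d'_j$ for at least half of the ordinary experts.

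For these experts Lemma 5(iv) gives $a/d_j\ge1/3$, so $d_j\le3s$. By Step 1, $h$ bisects one of them. Since $C\cup\{j\}\subseteq N_h\cap N_j$, that expert has $a+1\le d_j/2$. Thus
$$\frac a{d_j}+\frac{a'}{d'_j}\le1-\frac2{d_j}\le1-\frac2{3s},$$
contrary to Lemma 5(iv).

**Step 3: $h$ bisects at least $n/2$ of his ordinary neighbors.**

Every ordinary $j$ now has $N'_j\cap N'_h=\emptyset$, so
$$\delta_{hj}=1/s+1/d'_j.\tag{2}$$
By Lemma 1(a), $1/d_j\ge1/s+1/B-1/D>1/s$, so $d_j<s$.

Let $W$ be the set of ordinary experts outside $N_h$, and suppose that $|W|\ge n/3$. The vector $P_W$ vanishes on $C$ and is at most $9s^2/n$ elsewhere, by Lemmas 1 and 5(i). The vectors $P'_h$ and $P'_W$ have disjoint supports. Therefore
$$\|P_h-P_W\|^2\le\frac1D+\frac{9s^2}n<\frac1s\le\|P'_h-P'_W\|^2 .$$
This is impossible, because Lemma 1(d) expresses both ends through the common disagreement matrix.

So $N_h$ contains at least $2n/3-202s^3$ ordinary experts. By Step 1, the set $J$ of those bisected by $h$ has $|J|\ge n/2$.

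**Step 4: too few links leave $N_h$.**

Put $\gamma=6s^2/n\le1/(4500s)$. Outside $C$, every coordinate of $P_J$ is at most $\gamma$. The total mass of $P_J$ on $C$ is at most $1/2$, because $h$ bisects each member of $J$.

Fix any expert $v$ and average $\delta_{vj}-\delta_{hj}$ over $j\in J$. In $G$, where $\delta_{hj}=1/d_j$, the result is $1/d_v-2\langle P_v,P_J\rangle$. In $G'$ it is at most $1/d'_v-1/s$, by (2). Hence
$$\frac1{d'_v}\ge\frac1s+\frac1{d_v}-2\langle P_v,P_J\rangle.\tag{3}$$
Since $\langle P_v,P_J\rangle\le\gamma+1/(2d_v)$, we obtain $d'_v\le2s$ for every $v$.

Now let $u\notin N_h$. Then $N_u\cap C=\emptyset$, so $\langle P_u,P_J\rangle\le\gamma$. By (1),
$$\frac1{d'_u}+\frac1s\left(1-\frac{2c'_{hu}}{d'_u}\right)=\delta_{hu}\le\frac1{d_u}+\frac1D .$$
Together with (3), this gives $1-2c'_{hu}/d'_u\le s/D+2\gamma s-1<0$. Summing,
$$\sum_{u\notin N_h}d'_u\le2\sum_{u\in N}c'_{hu}=2\sum_{k\in N'_h}d'_k\le4s^2.$$

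Each $u\notin N_h$ also satisfies $d_u\le6sd'_u$. If $d'_u\ge s/2$, this follows from $d_u\le3s^2$. If $d'_u<s/2$, Lemma 1(a) gives first $\delta_{hu}>1/s$ and then $d_u\le2s$.

It follows that $\sum_{u\notin N_h}d_u\le24s^3$. But every member of $J$ has a neighbor outside $N_h$, so this sum is at least $n/2$. This contradicts $n\ge27000s^3$. ∎

### Proof of Proposition 2

Let $\nu\in\{0,1\}$ be the parity of $n$. We use a multiple $L$ of 8, an even integer $q$ and an integer $e\ge0$, all chosen in Step 4. Put
$$r=2q+1,\qquad m=r^2-1,\qquad s=4r+4+2\nu,\qquad p=s+4-2L .$$

**Step 1: the network $G$.**

*Core.* Take $L/4$ copies of the eight-point block of Lemma 7. The $L$ experts in half of the blocks are *hubs*, and the other $L$ are *decoys*. Link every two core experts unless they are rivals in the same block. Match hub blocks with decoy blocks, and write $g^*$ for the decoy corresponding to the hub $g$.

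*Followers.* For each committee $F$ in each hub block, add experts $(F,u)$, $u\in\mathbb Z_m$, linked to the four members of $F$. Write $F^c$ for the complement of $F$ in its block.

- If $F$ is a layer, also link $(F,u)$ to $(F,u\pm1)$ and $(F^c,u)$.
- If $F$ is mixed, also link $(F,u)$ to $(F^c,u)$ and $(F^c,u\pm1)$.

The neighborhood of $(F,u)$ thus consists of $F$, of $\lambda_F$ followers of $F$, and of $4-\lambda_F$ followers of $F^c$.

*Helpers and pendants.* Add $p$ helpers linked to the entire core, and place any $e$ links among them. Let $b_x$ be the number of helpers in the neighborhood of helper $x$, counting $x$. Attach to $x$ a further $2L-8+b_x$ pendant experts.

*Parity correction, only if $\nu=1$.* Add sets $Y_1,Y_2$ of sizes $3q$ and $q$, linked to all hubs. Link each member of $Y_1$ to $q+3$ others in $Y_1$, and each member of $Y_2$ to 3 others in $Y_2$. These regular graphs exist for even $q\ge4$. Add a set $O_1$ of $L-5-q$ experts, each linked to all of $Y_1$ and to $3q+4$ helpers. Add a set $O_2$ of $L-4$ experts, each linked to all of $Y_2$ and to $q+2$ helpers. For each new link to a helper, delete one of his pendants. There are enough pendants, because $|O_1|+|O_2|<2L-8$.

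The network is connected. Decoys have degree $2L-4+p=s$. Hubs have degree $s+4m+4q\nu=rs$.

**Step 2: disagreements within the core.**

Let two distinct hubs $g,k$ have $\mu$ common rivals. By Lemma 7(b) they lie in $\mu$ common committees, with $\mu=0$ across blocks. Therefore
$$H_{g^*k^*}=8-2\mu,\qquad H_{gk}=(m+1)(8-2\mu)=r^2H_{g^*k^*}.$$
By (1), $\delta_{gk}=\delta_{g^*k^*}$. Every hub–decoy pair has $H=8+4m+4q\nu$, so all such pairs have the same disagreement.

**Step 3: disagreements with other experts.**

For $x$ outside the core, (1) shows that $\delta_{gx}=\delta_{g^*x}$ exactly when
$$d_x-2c_{gx}=r\,(d_x-2c_{g^*x}).\tag{4}$$

Every core expert bisects every follower $(F,u)$, by Lemma 7(c):

- An expert in another block sees all of $F$ and none of the four followers.
- A member of $F$ sees $4-\lambda_F$ members of $F$ and $\lambda_F$ followers.
- A member of $F^c$ sees $\lambda_F$ members of $F$ and $4-\lambda_F$ followers.

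Every core expert also bisects every pendant. He bisects every helper $x$ too, since he sees $2L-4+b_x$ of the $4L-8+2b_x$ members of $N_x$. In all these cases both sides of (4) vanish.

For the remaining experts, (4) follows from $r=2q+1$ and these counts.

| $x$ in | $d_x$ | $c_{gx}$ | $c_{g^*x}$ |
|---|---|---|---|
| $Y_1$ | $2L-1$ | $L+q$ | $L$ |
| $Y_2$ | $2L$ | $L$ | $L$ |
| $O_1$ | $6q+5$ | $6q+4$ | $3q+4$ |
| $O_2$ | $2q+3$ | $2q+2$ | $q+2$ |

Let $G'$ be obtained by exchanging the labels $g$ and $g^*$ for every hub $g$. By Steps 2 and 3, $G'$ is equivalent to $G$.

**Step 4: choice of parameters.**

The number of experts is $n_0(r)+2e$, where
$$n_0(r)=2L+Lm+p(2L-6)+\nu\big[3q+2L-9-(L-5-q)(3q+4)-(L-4)(q+2)\big].$$
This number has parity $\nu$. It equals $Lr^2$ plus a polynomial of degree at most two in $(L,r)$.

Choose a multiple $L$ of 8 with $L\sim(4n/9)^{1/3}$. For large $n$ there is $r\equiv1\pmod4$ in $[L,2L]$ with $n_0(r)\le n<n_0(r+4)$. It satisfies $r\sim3L/2$, so $p\sim4L$ and $q\sim3L/4$.

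Put $e=(n-n_0(r))/2$. Then $e\le(6+o(1))L^2\le\binom p2$. Also $L-5-q\ge0$ and $3q+4\le p$, so the construction is feasible and has exactly $n$ experts. Finally, $s\sim6L\sim(96n)^{1/3}$ and $rs\sim9L^2\sim(12n)^{2/3}$. ∎

### Proof of Theorem 3

**Lower bound.** Use Lemma 3 with expert $g$ and the uniform prior on the two networks of Proposition 2. Let $Y=y_{g0}-y_{g^*0}$, whose variance is $\delta_{gg^*}\le(1+1/r)/s$.

For square-integrable $\varphi(\mathcal Y)$, put $X=\langle P_g,\xi_0\rangle-\varphi(\mathcal Y)$. Under either network, with that network's degrees,
$$\mathbb E[XY]=\frac12\left(\frac1{d_g}-\frac1{d_{g^*}}+\delta_{gg^*}\right)-\mathbb E[\varphi(\mathcal Y)Y].$$
The last term is the same under both networks, because $\mathcal Y$ has the same law. The two values of $\mathbb E[XY]$ therefore differ by $(1-1/r)/s$, and the average of their squares is at least $(1-1/r)^2/(4s^2)$. By the Cauchy–Schwarz inequality, for large $n$,
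$$R(n,T)\ge\frac{(1-1/r)^2}{4s(1+1/r)}=\frac{1+o(1)}{4(96n)^{1/3}}\ge\frac{n^{-1/3}}{19}.$$

**Upper bound.** By (1), the ratio of two possible positive disagreements is a ratio of integers not exceeding $n^3$. If they are distinct, the larger is at least $1+n^{-3}$ times the smaller. Estimates with relative error at most $n^{-3}/3$ therefore determine the matrix exactly. By Lemma 2, the empirical disagreements from $T\ge n^7$ periods are all this accurate except with probability at most $n^2e^{-n/72}$.

Apply the rule described in Section 4.4, using equal weights if no matrix fits. Suppose the matrix is recovered correctly. If the rule follows an expert, his true degree exceeds $n^{1/3}/30$ by Theorem 2. Otherwise all true degrees are at most $n^{2/3}$, and $Q(G)\le n^{-1/3}$ by Proposition 1. The distortion is thus at most $30n^{-1/3}+n^2e^{-n/72}$. ∎

### Proof of Proposition 3

**Step 1: upper bound.** Consider $n+1$ options, the individual reports and their average. Choose the one with the smallest sum of past squared errors. Let $v_i$ be the distortion of option $i$, and let $v_*$ be the least of these. With $\Delta=\max_id_i$, Proposition 1 gives $v_*\le\min\{1/\Delta,\Delta/n\}\le n^{-1/2}$.

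Suppose $v_i\ge2v_*$. In one period, the difference between the two squared errors is $XY$, where $X$ and $Y$ are the difference and the sum of the errors. They are centered and jointly Gaussian, with
$$\operatorname{Cov}(X,Y)=v_i-v_*\ge v_i/2,\qquad \operatorname{Var}X\le v_i+v_*\le3v_i/2,\qquad\operatorname{Var}Y\le4(1+\kappa).$$
Their correlation $r$ is positive and satisfies $r^2\ge v_i/(24(1+\kappa))$.

If $r=1$, option $i$ is almost surely not chosen. Otherwise, after standardizing $X$ and $Y$, the choice $u=r/(1-r^2)$ gives
$$\mathbb Ee^{-uXY}=[(1+ur)^2-u^2]^{-1/2}=(1-r^2)^{1/2}.$$
So option $i$ is chosen with probability at most $\exp(-Tv_i/(48(1+\kappa)))$. For $x\ge2v_*$, the chosen option has distortion above $x$ with probability at most $n\exp(-Tx/(48(1+\kappa)))$. Integrating, the distortion of the rule is at most
$$2n^{-1/2}+48(1+\kappa)\frac{1+\log n}{T}.\tag{5}$$
It is also at most one.

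**Step 2: the term $n^{-1/2}$.** Take a connected graph on $p=\lceil\sqrt n\rceil$ experts with $\lfloor n/2\rfloor-p$ links. Attach to each expert as many pendants as his degree, counting himself. This uses $2\lfloor n/2\rfloor$ experts. Let $z$ equal 2 on the first $p$ experts and 0 on the pendants. If $n$ is odd, add one expert with $z=1$, linked to one expert of each kind.

Then $\langle P_i,z\rangle=1$ for all $i$. Hence $\langle z,\xi_0\rangle$ is independent of $\mathcal Y$ and has covariance one with $\langle P_1,\xi_0\rangle$. Lemma 3, applied to this single network, and the Cauchy–Schwarz inequality give distortion at least $\|z\|^{-2}\ge1/(4p+1)$.

**Step 3: the term $\min\{1,(\log n)/T\}$.** Use the networks of Lemma 4. Under $G_h$, let $\zeta$ be the mean of $\xi$ over $C_h$, and let $\omega=n^{-1}\sum_{j\notin C_h}\xi_j$. A past error vector has coordinates $M+\tilde w_j$, where
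$$M=Z+\zeta/2,\qquad \tilde w_j=\tfrac12\langle U_j,\xi\rangle\ \ (j\notin C_h),\qquad \tilde w_j=\omega-(1-2K/n)\zeta/2\ \ (j\in C_h).$$
Let $\mathcal X$ record $(M,\tilde w)$ in every past period.

Compare the law of $(M,\tilde w)$ with $\mathcal N(0,\kappa+v)\otimes\mathbb P_0$, using the chain rule for Kullback–Leibler divergence.

- The coordinates outside $C_h$ have the same law under both. They determine $\omega=\frac2n\sum_{j\notin C_h}\tilde w_j$.
- Given these, the value on $C_h$ is $\mathcal N(\omega,(1-2K/n)^2v)$ rather than $\mathcal N(0,v)$. This contributes $O(K/n)$, since $\mathbb E\omega^2\le1/n$.
- Given $\tilde w$, we have $M\sim\mathcal N(\zeta/2,\kappa)$. This contributes $\frac12\log(1+v/\kappa)$.

For $K\le\sqrt n$, the total is at most $c_\kappa/K$ for a constant $c_\kappa$. The mutual information between $S$ and $\mathcal X$ is therefore at most $c_\kappa T/K$. Fano's inequality gives
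$$\mathbb E\pi_S\le\mathbb E\max_h\pi_h\le\frac{c_\kappa T/K+\log2}{\log m}.$$

Let $K$ be the smallest odd integer with $K\ge12c_\kappa T/\log n$. If $K\le\sqrt n$, then $\log m\ge\frac13\log n$ for large $n$, and Lemma 4 gives distortion at least $1/(8K)$. This is of order $\min\{1,(\log n)/T\}$. If $K>\sqrt n$, then $(\log n)/T=O(n^{-1/2})$ and Step 2 suffices. ∎

### Proof of Corollary 1

Run the rule in Step 1 of the preceding proof, with the isolated expert's past reports in place of the outcomes. The measured errors are $\langle P_i,\xi_t\rangle-\xi_{n+1,t}$. They have the law of true errors when $\kappa=1$, so (5) applies with that value. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 1.** *In any network:*

*(a) $|\delta_{ij}-1/d_j|\le1/d_i$.*

*(b) Twins have $\delta_{ij}=0$, and non-twins have $\delta_{ij}\ge1/(2d_i^2)$.*

*(c) The twin class $C$ of $h$ satisfies $C\subseteq N_j$ if $j\in N_h$, and $C\cap N_j=\emptyset$ otherwise.*

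*(d) For nonempty $W\subseteq N$, we have $P_W(k)\le d_k/|W|$ and*
$$\|P_i-P_W\|^2=\frac1{|W|}\sum_{j\in W}\delta_{ij}-\frac1{2|W|^2}\sum_{j,l\in W}\delta_{jl}.$$

*Proof.* Part (a) follows from (1). For non-twins, $\delta_{ij}\ge1/(d_i(d_i+1))$. This follows from $H_{ij}\ge1$ if $d_j\le d_i+1$, and from $\delta_{ij}\ge1/d_i-1/d_j$ otherwise. Part (c) holds because links are symmetric. For (d), only $d_k$ of the vectors $P_j$ are positive at $k$, and the identity follows by expanding squared norms. ∎

**Lemma 2.** *For $0<x<1$,*
$$\Pr(\chi^2_m/m\le1-x)\le e^{-mx^2/4},\qquad \Pr(\chi_m^2/m\ge1+x)\le e^{-mx^2/8}.$$

*Proof.* The Chernoff exponents are $\frac m2(-x-\log(1-x))\ge mx^2/4$ and $\frac m2(x-\log(1+x))\ge mx^2/8$. ∎

Let $\mathcal Y$ collect all differences $y_{it}-y_{jt}$ for $0\le t\le T$. When outcomes are observed, it also includes the past errors $y_{it}-\theta_t$ for $t\ge1$. Its law does not depend on the targets.

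**Lemma 3.** *Draw $G$ from any prior on connected networks, and fix an expert $i$. The minimax distortion is at least*
$$\inf_\varphi\mathbb E\big(\langle P_i,\xi_0\rangle-\varphi(\mathcal Y)\big)^2.$$

*Proof.* Let $e_t=y_{it}-\theta_t$, and let $\mathcal E$ be the event $\max_t|e_t|\le M$. Without outcomes, a rule is a function of $\mathcal Y$ and $u=(y_{it})_t$. Draw the targets uniformly from $[-b,b]^{T+1}$, with $b>M$. Change variables from the targets to $u$, and keep only $u\in[M-b,b-M]^{T+1}$. The average squared error is at least
$$(2b)^{-T-1}\int\mathbb E\big[(f(\mathcal Y,u)-u_0+e_0)^2\mathbf 1_{\mathcal E}\big]\,du\ \ge\ (1-M/b)^{T+1}\inf_\varphi\mathbb E\big[(e_0-\varphi(\mathcal Y))^2\mathbf 1_{\mathcal E}\big].$$
The infimum equals the expectation of
$$\mathbb E[e_0^2\mathbf 1_{\mathcal E}\mid\mathcal Y]-\mathbb E[e_0\mathbf 1_{\mathcal E}\mid\mathcal Y]^2/\Pr(\mathcal E\mid\mathcal Y),$$
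with $0/0=0$. Let $b\to\infty$ and then $M\to\infty$. Dominated convergence gives the lower bound $\mathbb E\operatorname{Var}(e_0\mid\mathcal Y)$. Since $Z_0$ is independent of $(G,\xi_0,\mathcal Y)$, this equals $\kappa$ plus the stated infimum.

With outcomes, set the past targets to zero and apply the same argument to $\theta_0$ alone. ∎

The next lemma concerns a family with hidden hubs. Let $K\le\sqrt n$ be odd, and put
$$m=\lfloor n/K\rfloor-1,\qquad v=\frac1{4K},\qquad\tau=\frac{4K}n .$$
Form a base graph from disjoint cliques $C_1,\dots,C_m$ of size $K$ and a circle of the remaining experts, each linked to the $(K-1)/2$ nearest on either side. Every base neighborhood has size $K$. Let $U_j$ be the uniform vector on that of $j$. Obtain $G_h$ by linking $C_h$ to everyone, and let the network be $G_S$, with $S$ uniform on $\{1,\dots,m\}$.

Let $\mathbb P_0$ be the law of the vector $w_j=\frac12\langle U_j,\xi\rangle$. Its values $w^1,\dots,w^m$ on the cliques are independent $\mathcal N(0,v)$. Given $S=h$, the *auxiliary vector* has the same law, except that $w^h$ has variance $(1-\tau)v$. Its density relative to $\mathbb P_0$ is
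$$\lambda(w^h)=(1-\tau)^{-1/2}\exp\!\left(-\frac{\tau\,(w^h)^2}{2v(1-\tau)}\right).$$

**Lemma 4.** *Given $S$, the differences of the auxiliary vector have the law of one period's report differences.*

*Moreover, suppose some function of a random element $\mathcal X$ has, given $S$, the law of the part of $\mathcal Y$ from past periods. Put $\pi_h=\Pr(S=h\mid\mathcal X)$. Then the minimax distortion is at least*
$$\frac{1-\mathbb E\pi_S-o(1)}{4K},$$
*where $o(1)$ is uniform in $K$ and $T$.*

*Proof.* In $G_h$, two experts outside $C_h$ have disagreement $\frac14\|U_j-U_l\|^2$. An expert in $C_h$ and one outside have disagreement $\frac1{2K}-\frac1n=v+(1-\tau)v$. These match the auxiliary vector, which proves the first assertion.

Members of $C_S$ report the mean of all original forecasts. So $\langle P_1,\xi_0\rangle$ is the mean of $\xi_0$ plus the difference between the report of expert 1 and that of $C_S$. The mean of $\xi_0$ is centered and independent of $(S,\mathcal Y)$, so dropping it lowers the bound in Lemma 3. What remains depends only on the law of $(S,\mathcal Y)$.

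Represent period 0 by an auxiliary vector $w$, independent of $\mathcal X$ given $S$, and reveal both $w$ and $\mathcal X$. The distortion is then at least $\inf_\varphi\mathbb E(w^S-\varphi(w,\mathcal X))^2$.

On the event $\mathcal E=\{\max_h|w^h|\le\sqrt v\log n\}$, we have $\lambda(w^h)\ge1-o(1)$ for all $h$, because $\tau\le4/\sqrt n$. The infimum is therefore at least $(1-o(1))\mathbb E_0[V\mathbf 1_{\mathcal E}]$, where
$$V=\sum_h\pi_h(w^h)^2-\Big(\sum_h\pi_hw^h\Big)^2$$
and, under $\mathbb E_0$, the vector $w\sim\mathbb P_0$ is independent of $\mathcal X$. Finally,
$$\mathbb E_0V=v\Big(1-\mathbb E\sum_h\pi_h^2\Big)=v(1-\mathbb E\pi_S).$$
Since $V\le\max_h(w^h)^2$, Gaussian tails give $\mathbb E_0[V\mathbf 1_{\mathcal E^c}]=o(v)$. ∎

**Lemma 5.** *Let $G,G'$ have the same twin pairs. Let $s=d'_h$ and $B=100s^2$. Suppose that $d_h>B$ and that $|\delta_{ij}-\delta'_{ij}|\le1/B$ for all $i,j$. Let $C$ be the twin class of $h$, let $C'=\{j:d'_j>B\}$, and put $a=|C|$, $a'=|C'|$.*

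*(i) $a\le s$, and $d_j\le3s^2$ for every $j\notin C$.*

*(ii) If $C'\ne\emptyset$, fix $h'\in C'$. Then $d_{h'}=s$, and $C'$ is the twin class of $h'$ and is disjoint from $C$. The hypotheses hold with $(G,h,C)$ and $(G',h',C')$ exchanged.*

*(iii) Call $j\notin C\cup C'$* ordinary *if $N'_j\cap N'_h\subseteq C'$ and, when $C'\neq\emptyset$, also $N_j\cap N_{h'}\subseteq C$. At most $202s^3$ experts are not ordinary.*

*(iv) If $C'\neq\emptyset$, every ordinary $j$ satisfies $N_j\cap N_{h'}=C$, $N'_j\cap N'_h=C'$ and*
$$\left|\frac a{d_j}+\frac{a'}{d'_j}-1\right|\le\frac1{50s}.$$

*Proof.* (i) We have $C\subseteq N'_h$, so $a\le s$. For $j\notin C$, Lemma 1 gives
$$\frac1{d_j}\ge\delta_{hj}-\frac1B\ge\frac1{2s^2}-\frac2B\ge\frac1{3s^2}.$$

(ii) Apply Lemma 1(a) to the pair $h,h'$ in both networks. This gives $|1/d_{h'}-1/s|\le3/B<1/(s(s+1))$, so $d_{h'}=s$ and $h'\notin C$. Part (i), with the roles exchanged, shows that $C'$ is the twin class of $h'$.

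(iii) At most $2s$ experts belong to $C\cup C'$. Each of the other two conditions excludes the neighbors of at most $s$ experts of degree at most $B$.

(iv) By Lemma 1(c), $N_j\cap N_{h'}$ is either empty or equal to $C$. In the latter case $d_j\ge a+1$. Thus $\beta=|N_j\cap N_{h'}|/d_j\le s/(s+1)$. The same holds for $\beta'=|N'_j\cap N'_h|/d'_j$. By (1) and Lemma 1(a), both
$$\frac1{d'_j}+\frac{1-2\beta'}s-\frac1{d_j}\qquad\text{and}\qquad\frac1{d_j}+\frac{1-2\beta}s-\frac1{d'_j}$$
have absolute value at most $2/B$. Adding them gives $|\beta+\beta'-1|\le1/(50s)$. Since $1/(50s)<1/(s+1)$, both $\beta$ and $\beta'$ are positive. ∎

Call a network a *$K$-near-star* if it has a twin class $C$ of size $a\le K$, its *hub class*, with two properties. All experts outside $C$ have degree at most $100K^2$. All but at most $202K^3$ experts are linked to $C$ and have degree exactly $2a$.

**Lemma 6.** *Fix $K$. Let $\Phi$ be the set of fractions in $[0,2]$ with denominator at most $(100K^2)^2$. Let $\eta>0$ be smaller than $1/(100K^2)$ and than a quarter of the smallest gap in $\Phi$. The following holds for all large $n$.*

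*Suppose $G,G'$ have the same twin pairs and $|\delta_{ij}-\delta'_{ij}|\le\eta$ for all $i,j$. If some $h$ has $d_h\ge n/K$ and $d'_h\le K$, then $G'$ is a $K$-near-star.*

*Proof.* Lemma 5 applies, and all but $O(1)$ experts are ordinary. Points of $\Phi$ within $2\eta$ of each other coincide. Hence ordinary experts $j,l$ satisfy $\delta_{jl}=\delta'_{jl}$. Since $|\delta_{hj}-1/d_j|\le K/n$, they also satisfy $\delta'_{hj}=1/d_j$, that is,
$$\frac1{d_j}=\frac1{d'_j}+\frac1s\left(1-\frac{2a'}{d'_j}\right).\tag{6}$$
Call ordinary experts $j,l$ *separated* if $N_j\cap N_l\subseteq C$ and $N'_j\cap N'_l\subseteq C'$. Each ordinary expert is separated from all but $O(1)$ others.

*Step 1: all ordinary experts are linked to $C$ in $G$ and to $C'$ in $G'$, and have common degrees $k$ in $G$ and $k'$ in $G'$.*

Suppose first that $C'\neq\emptyset$. Lemma 5(iv) gives the links, so $d'_{h'}=n-O(1)$. Equation (6) therefore also holds with the networks exchanged. The two equations are linear in $(1/d_j,1/d'_j)$, with determinant $1-(1-2a/s)(1-2a'/s)$. This is nonzero, because $C\cup C'\subseteq N'_h$ implies $0<a,a'<s$. The unique solution does not depend on $j$.

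Suppose instead that $C'=\emptyset$. For separated $j,l$, equations (1) and (6) turn $\delta_{jl}=\delta'_{jl}$ into $c_{jl}/(d_jd_l)=1/s$. So $N_j\cap N_l=C$ and $d_jd_l=as$. Any two ordinary experts are separated from a common third, so they have equal degrees in $G$. By (6), they also have equal degrees in $G'$.

*Step 2: $a=a'$ and $k=k'=2a$.*

Put $b=k-a\ge1$ and $b'=k'-a'\ge1$. For ordinary $j,l$, put $o_{jl}=c_{jl}-a$ and $o'_{jl}=c'_{jl}-a'$. Equality of disagreements reads
$$(b-o_{jl})/k^2=(b'-o'_{jl})/k'^2.$$
A separated pair gives $b/k^2=b'/k'^2$. Hence $o_{jl}/k^2=o'_{jl}/k'^2$ for all ordinary $j,l$.

The graphs $G-C$ and $G'-C'$ have bounded degrees. We can therefore choose an ordinary $j$ such that every expert within two steps of $j$ in either graph is ordinary. Counting walks of length two from $j$ gives $\sum_lo_{jl}=b^2$ and $\sum_lo'_{jl}=b'^2$, with sums over ordinary $l$. Thus $b^2/k^2=b'^2/k'^2$.

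It follows that $b=b'$, $k=k'$ and $a=a'$. In particular $C'\ne\emptyset$, and (6) gives $k'=2a'$. By Lemma 5, $G'$ is a $K$-near-star with hub class $C'$. ∎

The last lemma describes the block used in Proposition 2. On $\{1,2,3,4\}\times\{0,1\}$, call two points *rivals* if they differ in exactly one coordinate. There are eight *committees*, each with four members:

- the two *layers* $\{1,2,3,4\}\times\{c\}$, for which we put $\lambda_F=3$;
- the six *mixed* sets $(I\times\{0\})\cup(I^c\times\{1\})$ with $|I|=2$, for which we put $\lambda_F=1$.

The complement of a committee is a committee of the same kind.

**Lemma 7.** *(a) Every point has four rivals and lies in four committees.*

*(b) Two distinct points lie in as many common committees as they have common rivals.*

*(c) A point has $\lambda_F$ rivals in the committee $F$ if it belongs to $F$, and $4-\lambda_F$ otherwise.*

*Proof.* A point has three rivals in its own layer and one in the other. It lies in one layer and three mixed sets. This proves (a).

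For (b), both counts are zero for the pair $(i,0),(i,1)$. Two points in the same layer share two rivals, and they share that layer and one mixed set. The points $(i,0)$ and $(j,1)$ with $i\ne j$ share the rivals $(j,0)$ and $(i,1)$, and they share two mixed sets.

Part (c) is immediate for layers. For a mixed set, $(i,0)$ has one rival in $F$ if $i\in I$, and three if $i\notin I$. Points of the other layer are symmetric. ∎
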